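# When does mobility determine long-run racial gaps in income rank? A sharp threshold under monotone transmission

Claude

*Autonomous unpublished manuscript*

Racial differences in intergenerational mobility are usually converted into a long-run gap by iterating each group's transition matrix. That calculation ignores that groups compete for the same ranks. We study the dynamics in which children are re-ranked in every generation. We assume fixed population shares and time-invariant, continuous outcome distributions that rise stochastically with parental rank. Let $\delta_g\in(0,1)$ bound the Kolmogorov distance between the outcomes of children of the richest and poorest parents in group $g$. All such populations converge to a unique steady state if and only if $\sum_g\delta_g/(1+\delta_g)<1$, which always holds for two groups. When the sum exceeds one, the dynamics can reproduce, with a delay, any continuous piecewise linear map of an interval. From one random sample of parents and children, we construct a finite-sample confidence band for all long-run outcomes. Below the threshold and under overlap, its expected width is $O(n^{-1/2})$, with no bandwidth and no smoothness in parental rank.

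KEYWORDS. Intergenerational mobility, black–white gap, steady state, stochastic monotonicity, nonlinear Markov chain, confidence band.

JEL CLASSIFICATION. C14, C62, D31, J62.

## 1. INTRODUCTION

Racial differences in mobility matter largely for what they imply about the future of racial inequality. Bhattacharya and Mazumder (2011) motivated their study by the possibility that low upward mobility keeps the black–white income gap from closing. They measured mobility by ranks in the pooled population, which makes groups comparable, and developed inference for the resulting measures. Those measures describe one generation. This paper asks when they determine the gap after many generations, and how well that gap can be estimated.

The usual way to reach the long run is to iterate each group's transition matrix or rank–rank regression separately. But pooled ranks must be uniformly distributed in every generation, and separate iteration does not respect this constraint. The error can be large. Section 5 gives a two-group example in which separate iteration sends a minority's mean rank to the 79th percentile, while re-ranking sends it to the 18th.

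We hold fixed, for each group, the distribution of the child's outcome given the parent's rank, and we recompute ranks in each generation. A family's prospects then depend on where everyone else stands. The process is nonlinear, so the familiar convergence theorems for Markov chains do not apply.

Our main result is an exact condition for convergence when children's outcomes rise stochastically with parental rank. Let $\delta_g\in(0,1)$ bound the effect that parental rank can have on a group $g$ child's chance of passing any outcome level. History is guaranteed to wash out exactly when

$$\sum_g\frac{\delta_g}{1+\delta_g}<1 .$$

For $G$ groups with a common bound $\delta$, this reads $\delta<1/(G-1)$. When the sum exceeds one, competition for rank can generate any finite number of stable steady states, stable cycles, or chaos.

Two groups are therefore special. Their long-run gap is unique, and better mobility for a group never lowers its long-run position. Both conclusions fail with three groups. In one example, the same mobility process sustains a group at a mean rank of either 21 or 79, depending on where it starts. We also give a bound on slopes and densities that restores uniqueness for any number of groups.

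Our second contribution is inference. The long-run gap depends on entire conditional distributions, composed infinitely often, with ranks that must themselves be estimated. We construct a confidence band that covers every steady state and cycle in finite samples. Below the threshold, and when every group's share is bounded away from zero at every parental rank, the band shrinks at the parametric rate. Without monotonicity, uniformly consistent estimation is impossible.

Three qualifications apply. The long run studied here is a projection of current mobility, with no intermarriage, migration, or differential fertility. The examples of instability are constructed, and are not evidence that an actual population is unstable. Finally, the band is conservative, and we do not derive a limiting distribution.

Section 2 discusses earlier work. Section 3 defines the long-run parameters and states the results on dynamics. Section 4 treats inference, Section 5 gives numerical examples, and Section 6 concludes. Proofs are in the Appendixes. We write $\|\cdot\|$ for the supremum norm.

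## 2. RELATED LITERATURE

Markov projections of racial inequality go back at least to Lieberson and Fuguitt (1967). Mazumder (2014) computed steady states from race-specific transition matrices. Chetty, Hendren, Jones, and Porter (2020) did so for five groups using linear rank–rank regressions. These calculations evolve each group separately. Inference for rank mobility was developed by Formby, Smith, and Zheng (2004) and Bhattacharya and Mazumder (2011), and more recently by Chetverikov and Wilhelm (2023) and Lai, Shih, and Chen (2025). Their parameters concern one generation.

Stochastic monotonicity is a standard and testable restriction on mobility (Conlisk (1990), Lee, Linton, and Whang (2009)). For an ordinary Markov chain, it yields global stability under a mixing condition (Hopenhayn and Prescott (1992), Kamihigashi, Ma, and Stachurski (2026)). Butkovsky (2014) showed that mixing does not suffice for nonlinear chains. His stability criterion requires the transition law to be Lipschitz in the current distribution in total variation, which our assumptions do not supply. Ichiba et al. (2011) studied finite systems of diffusions with both name-based and rank-based drifts. Loury (1977) and Bowles, Loury, and Sethi (2014) obtained lasting group inequality from social spillovers. In our model, groups interact only through ranking.

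To our knowledge, the threshold, its converse, and the confidence band are new. Several tools are borrowed. The max–min contraction argument is of the kind used by Shapley (1953). Proposition 2 is in the spirit of Boldrin and Montrucchio (1986). The inequality behind Proposition 4 is a one-dimensional form of a stability estimate for optimal transport (Gigli (2011)). The band combines coupled monotone iteration (Guo and Lakshmikantham (1987)) with fresh data at each step, as in Kearns and Singh (1999). Proposition 6 uses a random-partition argument like that of Robins and Ritov (1997).

## 3. PARAMETERS OF INTEREST

### 3.1 Mobility kernels and re-ranking

There are $G\ge2$ groups with fixed shares $\pi_g>0$. Each parent has one child, who belongs to the same group $D$. Let $U=F_0(Y_0)$ be the parent's pooled rank, where $F_0$ is the continuous c.d.f. of parental income. Let $Y_1$ be an outcome that orders the children, such as income or rank in the observed generation. The *mobility kernel* of group $g$ is

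$$K_g(u,y)=\operatorname{Prob}(Y_1\le y\mid U=u,\ D=g),\qquad 0<u<1 .$$

When $Y_1$ is the child's rank, upward mobility by $\tau$ is an average of $1-K_g(u,u+\tau)$ over a range of parental ranks.

CONDITION M. For each $g$, $K_g(u,\cdot)$ is a continuous c.d.f. for every $u$, and $K_g(\cdot,y)$ is nonincreasing for every $y$.

The *persistence* of group $g$ is $\sup_y\{K_g(0+,y)-K_g(1-,y)\}$. Given $\delta=(\delta_1,\dots,\delta_G)$, a *$\delta$-system* is a set of kernels that satisfies Condition M and has persistence at most $\delta_g$ in group $g$.

Let $\mathcal M_g$ be the set of nondecreasing, 1-Lipschitz functions on $[0,1]$ that run from $0$ to $\pi_g$. A *state* is a vector $m=(m_1,\dots,m_G)$ with $m_g\in\mathcal M_g$ and $\sum_g m_g(u)=u$. Here $m_g(u)$ is the fraction of the population that belongs to group $g$ and has rank at most $u$. The set of states is compact in the supremum norm. The mean rank of group $g$ is

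$$r_g(m)=1-\frac1{\pi_g}\int_0^1m_g(u)\,du. \tag{1}$$

The mass of group $g$ children with outcome at most $y$ is $K_gm_g(y):=\int K_g(u,y)\,dm_g(u)$. Ranking all children together gives the next state $Tm$, defined by

$$(Tm)_g\Big(\sum_kK_km_k(y)\Big)=K_gm_g(y),\qquad y\in[-\infty,\infty]. \tag{2}$$

This determines $Tm$, because the sum is continuous and each summand is constant wherever the sum is. A *steady state* satisfies $Tm^*=m^*$. When every trajectory converges to the same $m^*$, the long-run gap between groups $g$ and $k$ is $r_g(m^*)-r_k(m^*)$.

For bounded functions $A$ and $B$ on $[-\infty,\infty]$, put

$$R(A,B)(v):=\sup_y\min\{A(y),\,v-B(y)\}.$$

Lemma 1 in Appendix A shows that (2) is equivalent to

$$(Tm)_g=R\Big(K_gm_g,\ \sum_{k\ne g}K_km_k\Big). \tag{3}$$

This form involves no quantile functions or densities, which is why the analysis needs no smoothness.

### 3.2 When mobility determines the long run

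Fix the shares and any $\delta\in(0,1)^G$. Define $S$, $\lambda>0$, and $\rho$ by

$$S:=\sum_g\frac{\delta_g}{1+\delta_g},\qquad \sum_g\frac{\delta_g}{\lambda+\delta_g}=1,\qquad \rho:=\max\{\lambda,\delta_1,\dots,\delta_G\}.$$

Then $\rho<1$ exactly when $S<1$. Let $\|h\|_*:=\max_g(\lambda+\delta_g)\|h_g\|$.

PROPOSITION 1.

(i) *If $S<1$, every $\delta$-system has exactly one steady state $m^*$, and for every state $m$,*
$$\|T^tm-m^*\|_*\le\rho^t\|m-m^*\|_* .$$

(ii) *If $S\ge1$, some $\delta$-system has a cycle of period two. The system can be chosen so that each kernel has monotone likelihood ratios and the groups are ordered by stochastic dominance, in the same order at every parental rank.*

Part (i) is proved in Appendix A and part (ii) in Appendix B.

To see where the threshold comes from, consider a stretch of ranks occupied by group $g$ alone. Suppose a small mass $\Delta_k$ of each group $k$ drops from above that stretch to below it. The mass of group $g$ below a fixed rank inside the stretch falls by $\sum_{k\ne g}\Delta_k$. Up to a fraction $\delta_g$ of this change passes to the next generation. With two groups the sum has one term, and the disturbance shrinks. With more groups the terms add, and the disturbance can grow at rate $\lambda$.

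Above the threshold, much more than a two-cycle is possible.

PROPOSITION 2. *Suppose $S>1$.*

(i) *Let $f:[-1,1]\to[-1,1]$ be continuous and piecewise linear, with finitely many pieces. There are a $\delta$-system, an integer $q$, and a continuous one-to-one map $x\mapsto m[x]$ from $[-1,1]^q$ into the states such that*

$$T\,m[x_1,\dots,x_q]=m[f(x_q),x_1,\dots,x_{q-1}]. \tag{4}$$

*The image $\mathcal A$ of this map has a neighborhood that $T^{2q}$ sends into $\mathcal A$.*

(ii) *Some $\delta$-system with smooth, everywhere positive outcome densities has no globally attracting steady state.*

The proof is in Appendix B.

On $\mathcal A$, the map $T^q$ applies $f$ to each coordinate. If $f$ is constant near each of several fixed points, each gives a locally attracting steady state. If $f$ is constant near the points of a periodic orbit, there is an attracting cycle. The choice $f(x)=1-2|x|$ gives chaos. The movements in this general construction are small, but Section 5.2 shows that history can also have large effects.

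Suppose $Y_1$ is the child's rank and its conditional mean is linear in $u$. The rank–rank slope then equals $\int_0^1\{K_g(0+,y)-K_g(1-,y)\}dy$, which is at most the persistence. Five groups with slopes of 0.3 are thus past the threshold. Their stability cannot be inferred from monotonicity and persistence alone.

### 3.3 Two groups

With two groups we can also allow persistence equal to one, as with a Gaussian copula.

CONDITION N. There are no $g$, $y$, and $0<u<u'<1$ with $K_g(u,y)=1$ and $K_g(u',y)=0$.

This holds whenever persistence is below one or outcomes have full support. Let $m^e_g(u):=\pi_gu$ be the state of equality, and let $\bar K_g(y):=\int_0^1K_g(u,y)\,du$.

PROPOSITION 3. *Let $G=2$, and assume Conditions M and N.*

(i) *All trajectories converge to a unique steady state $m^*$.*

(ii) *Replace the kernels by $K_1'\le K_1$ and $K_2'\ge K_2$, satisfying the same conditions. Then group 1's long-run rank distribution weakly improves in the sense of stochastic dominance.*

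(iii) *We have $m^*=m^e$ if and only if $\bar K_1=\bar K_2$. If $\bar K_1\ge\bar K_2$, then $m_1^*\ge(Tm^e)_1\ge m^e_1$.*

(iv) *Let $Y_1$ be the child's rank in the observed generation, and suppose both persistences are at most $\bar\delta<1$. Let $\tilde m_g=K_g\tilde m_g$ be the stationary distributions from separate iteration, scaled to have masses $\pi_g$. Then*
$$\max_g\|\tilde m_g-m_g^*\|\le\frac{\sup_u|\tilde m_1(u)+\tilde m_2(u)-u|}{1-\bar\delta}.$$

See Appendix A for the proof.

Part (iii) identifies the comparison that decides whether the gap closes. One should compare the groups' kernels averaged *uniformly* over parental ranks. If group 1 is behind in that comparison, its long-run deficit is at least the deficit that would open in one generation from an equal start. Part (iv) gives a check on conventional projections: they are accurate when their implied pooled ranks are close enough to uniform.

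The proposition also bears on Bhattacharya and Mazumder's finding that adolescent test scores account for most of the mobility gap. Suppose outcomes given parental rank and test score do not depend on race. Permanently equalizing the score distributions at each parental rank then equalizes the kernels and, under Conditions M and N, eliminates the long-run gap. Any temporary change in the kernels leaves the long-run gap as it was.

### 3.4 Many groups with bounded slopes

The unstable systems above make outcomes respond steeply to parental rank at particular points. Limiting that response restores convergence. Let $Q_g(u,\cdot)$ and $k_g(u,\cdot)$ be the quantile function and density of $K_g(u,\cdot)$.

PROPOSITION 4. *Suppose the kernels have finite means and densities, and that for all $g,u,u',y$,*

$$\int_0^1\{Q_g(u,\tau)-Q_g(u',\tau)\}^2d\tau\le\beta^2(u-u')^2,\qquad\int_0^1\max_gk_g(u,y)\,du\le\Lambda .$$

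*If $\beta\Lambda<1$, all trajectories converge to a unique steady state, whatever the number of groups.*

The proof is in Appendix A. For example, let $Y_1=a_g+0.35\,U+\varepsilon$, with normal errors of standard deviation 0.27. Then $\beta\Lambda<0.52$ for any intercepts $a_g$.

## 4. ESTIMATION AND INFERENCE

The data are $n\ge2$ i.i.d. observations of $(D,Y_0,Y_1)$. The shares $\pi_g$ are taken as known, for example from a census. The parental distribution $F_0$ and the kernels are unknown.

### 4.1 One generation

Fix a group $g$, a function $\mu\in\mathcal M_g$, and a subsample of size $k$. Rank all $k$ parents by income. Let $i_1<\dots<i_s$ be the positions held by group $g$, and let $Y_{1,1},\dots,Y_{1,s}$ be the corresponding children's outcomes. Set $i_0=0$ and $i_{s+1}=k$, and define

$$w_l:=\mu(i_l/k)-\mu(i_{l-1}/k),\qquad\sigma^2:=\sum_{l=1}^{s+1}w_l^2,\qquad\hat K_g\mu(y):=\sum_{l=1}^sw_l\,1\{Y_{1,l}\le y\}.$$

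Each observed child thus stands in for the children of all parents with nearby ranks. For an error level $a\in(0,1)$, put

$$e_g(\mu):=5\sigma+(\sigma+k^{-1/2})\sqrt{\tfrac12\log(3/a)} . \tag{5}$$

Lemma 2 in Appendix C shows that $\|\hat K_g\mu-K_g\mu\|\le e_g(\mu)$ with probability at least $1-a$.

### 4.2 The long run

Let $n_j:=\lfloor n/\{j(j+1)\}\rfloor$, and let $J$ be the largest $j$ with $n_j\ge1$. Form disjoint subsamples of sizes $n_1,\dots,n_J$ without looking at the data. Begin with the bounds

$$\underline m_g(v)=\max\{0,v-1+\pi_g\},\qquad\overline m_g(v)=\min\{v,\pi_g\}, \tag{6}$$

which hold for every state. For $j=J,J-1,\dots,1$, use subsample $j$ and the level $a=\alpha/\{2Gj(j+1)\}$ to compute

$$\overline N_g=\hat K_g\overline m_g+e_g(\overline m_g),\qquad\underline N_g=\hat K_g\underline m_g-e_g(\underline m_g).$$

Then update

$$\overline m_g\leftarrow R\Big(\overline N_g,\sum_{k\ne g}\underline N_k\Big),\qquad\underline m_g\leftarrow R\Big(\underline N_g,\sum_{k\ne g}\overline N_k\Big), \tag{7}$$

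and truncate both functions to lie between the two functions in (6). The largest subsamples come last because, below the threshold, early errors are forgotten. The procedure does not use $\delta$.

PROPOSITION 5. *Assume Condition M, and fix $\alpha\in(0,1)$.*

(i) *With probability at least $1-\alpha$, the final band satisfies*
$$\underline m_g\le(T^tm)_g\le\overline m_g$$
*simultaneously for all groups $g$, all initial states $m$, and all $t\ge J$. In particular, it contains every steady state and every cycle.*

(ii) *Suppose also that the kernels form a $\delta$-system with $S<1$, and that $\operatorname{Prob}(D=g\mid U)\ge\eta>0$ for all $g$. Then*
$$E\max_g\|\overline m_g-\underline m_g\|\le C(\eta n)^{-1/2},$$
*where $C$ depends only on $G$, $\delta$, and $\alpha$.*

Appendix C contains the proof.

Inserting the band in (1) gives simultaneous confidence intervals for all long-run gaps. Part (i) does not require stability, so a narrow band is itself evidence that history matters little. The rate in part (ii) cannot be improved: even with kernels that do not depend on $u$, the problem includes estimating a binomial probability.

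Monotonicity cannot simply be dropped.

PROPOSITION 6. *Consider models with two equal groups, group independent of parental rank, continuous outcome distributions, and a unique, globally attracting steady state. Do not require monotonicity. For every $n$ and every estimator of $r_1(m^*)$, there is such a model in which the error exceeds $0.06$ with probability at least $1/3$.*

This is also proved in Appendix C.

## 5. NUMERICAL EXAMPLES

The examples use outcome *classes*. Classes are disjoint unit intervals, and a child assigned to a class receives a uniformly distributed outcome in it. After re-ranking, each class occupies an interval of ranks in which the groups present are evenly mixed. All three examples satisfy Condition M.

### 5.1 Separate iteration can give the wrong sign

Let the shares be $(0.2,0.8)$, with classes $L_1<L_2<C_2<C_1<H$.

- A group 1 child enters $C_1$ with probability 0.2. Otherwise the child enters $L_1$ if $u\le0.6$ and $H$ if not.
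- A group 2 child enters $C_2$ with probability 0.5. Otherwise the child enters $L_2$ if $u\le0.16$ and $H$ if not.

In the observed generation, let group 1 make up 42.5 percent of parents at ranks in $[0.2,0.6]$ and 5 percent elsewhere. Among their children, $C_1$ occupies ranks $[0.62,0.66]$ and $H$ occupies $[0.66,1]$. Separate iteration freezes these intervals. Every group 1 family then eventually enters $C_1$ and stays above 0.6 forever. The projected mean rank is $0.2(0.64)+0.8(0.83)=0.792$.

With re-ranking, consider the state in which $L_1$, $C_2$, $C_1$, and $H$ occupy $[0,0.16]$, $[0.16,0.56]$, $[0.56,0.6]$, and $[0.6,1]$, with only group 2 in $H$. This state reproduces itself, so by Proposition 1 it is the limit of every trajectory. Group 1's mean rank is $0.8(0.08)+0.2(0.58)=0.18$.

### 5.2 History can decide the hierarchy

Let the shares be $(0.3,0.4,0.3)$, with classes

$$L_1<L_2<C_1<L_3<C_2<H_1<C_3<H_2<H_3 .$$

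A group $g$ child enters $C_g$ with probability 0.2, regardless of the parent. Otherwise the child enters $L_g$ if $u\le u_g$ and $H_g$ if not. The cutoffs are $(u_1,u_2,u_3)=(0.31,0.50,0.69)$.

TABLE 1. Two steady states of the same mobility process.

| State | Occupied classes | Upper ends of their rank intervals | Mean rank of group 2 |
|---|---|---|---|
| A | $L_2,C_1,C_2,H_1,C_3,H_3$ | 0.32, 0.38, 0.46, 0.70, 0.76, 1 | 0.212 |
| B | $L_1,C_1,L_3,C_2,C_3,H_2$ | 0.24, 0.30, 0.54, 0.62, 0.68, 1 | 0.788 |

In state A, all of group 2 is below its cutoff and the other groups are above theirs. State B reverses this. Near either state, each $C_g$ stays on its side of $u_g$, and the mass of group $g$ on the other side shrinks by the factor 0.8 per generation. Both states are therefore locally attracting. Each family forgets its own past at a geometric rate, yet the position of its group depends on history forever.

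### 5.3 Better mobility can lower a group's long-run rank

Take three equal groups, any $p\in(0,1)$, and a small $\varepsilon>0$. The classes are

$$A^-<C_2<A^+<L_2<C_3<H_2<L_3<B<H_3 .$$

- Group 1 children enter $A^-$ with probability $3\varepsilon$, and $B$ otherwise.
- Group 2 children enter $C_2$ with probability $3\varepsilon$, $L_2$ with probability $p\,1\{u\le\varepsilon\}$, and $H_2$ otherwise.
- Group 3 children enter $C_3$ with probability $3p\varepsilon$, $L_3$ with probability $p\,1\{u\le(2+p)\varepsilon\}$, and $H_3$ otherwise.

The persistences are $(0,p,p)$, so the steady state is unique. In it, $L_2$ is empty and $L_3$ has mass $p^2\varepsilon$.

Now improve group 1's kernel by replacing $A^-$ with $A^+$. This pushes $C_2$ below group 2's cutoff and places mass $p\varepsilon$ in $L_2$. That lifts $C_3$ above group 3's cutoff and empties $L_3$. The ranks in $B$ therefore fall by $p^2\varepsilon$. Group 1's mean rank changes by $3\{\varepsilon^2-p^2\varepsilon(1/3-\varepsilon)\}$, which is negative for small $\varepsilon$. The effect resembles the three-agent transfer paradox of Gale (1974).

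## 6. CONCLUDING THOUGHTS

Under monotone transmission and mild mixing, the mobility kernels of two groups determine their long-run gap. With persistence below one and overlap, one linked generation suffices to estimate that gap at the parametric rate. With more groups, the same conclusions are guaranteed exactly when $S<1$. Projections for many groups thus need additional evidence, such as the slope bound in Proposition 4 or a narrow band in Proposition 5.

Several questions remain open. An efficient estimator with a normal limit would be more useful than our band in samples of survey size. It would also be valuable to know how intermarriage and differences in fertility move the threshold. Finally, administrative data could show how much re-ranking changes existing projections.

## APPENDIXES WITH PROOFS

## APPENDIX A

LEMMA 1.

(a) *Let $K_g$ satisfy Condition M with persistence at most $\delta_g\le1$. Let $\mu$ and $\nu$ be continuous and nondecreasing on $[0,1]$, running from $0$ to $\pi_g$. Then $\mu\le\nu$ implies $K_g\mu\le K_g\nu$, and $\|K_g\mu-K_g\nu\|\le\delta_g\|\mu-\nu\|$.*

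(b) *$R(A,B)$ is nondecreasing in $A$, nonincreasing in $B$, and nondecreasing and 1-Lipschitz in $v$. Moreover,*
$$\|R(A,B)-R(A',B')\|\le\max\{\|A-A'\|,\|B-B'\|\}.$$

(c) *If $A$ and $B$ are nondecreasing and $v=A(y_0)+B(y_0)$, then $R(A,B)(v)=A(y_0)$. Hence (3) holds.*

PROOF. (a) The set $\{u:K_g(u,y)>t\}$ is an initial interval of $(0,1)$. Call its right endpoint $c_g(t,y)$, with value $0$ if the set is empty. By Fubini's theorem,

$$K_g\mu(y)=\int_0^1\mu(c_g(t,y))\,dt. \tag{8}$$

This gives monotonicity. For $t$ outside $[K_g(1-,y),K_g(0+,y)]$, the endpoint is $0$ or $1$, where $\mu$ and $\nu$ agree. This gives the bound.

(b) Each property holds for $\min\{A(y),v-B(y)\}$ at fixed $y$ and survives taking the supremum.

(c) At $y_0$ the minimum equals $A(y_0)$. For $y<y_0$ it is at most $A(y)\le A(y_0)$. For $y>y_0$ it is at most $v-B(y)\le A(y_0)$. ∎

### Proof of Proposition 1(i)

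Let $h=m-m'$. By Lemma 1,

$$\|(Tm)_g-(Tm')_g\|\le\max\Big\{\delta_g\|h_g\|,\ \sum_{k\ne g}\delta_k\|h_k\|\Big\}. \tag{9}$$

We have $\|h_k\|\le\|h\|_*/(\lambda+\delta_k)$ and

$$\sum_{k\ne g}\frac{\delta_k}{\lambda+\delta_k}=1-\frac{\delta_g}{\lambda+\delta_g}=\frac{\lambda}{\lambda+\delta_g}.$$

The right side of (9) is therefore at most $\rho\|h\|_*/(\lambda+\delta_g)$. So $\|Tm-Tm'\|_*\le\rho\|h\|_*$, and the contraction mapping theorem applies. ∎

### Proof of Proposition 3

(i) Let $m\ne m'$, $h=m_1-m_1'$, and $H=\|h\|$. Then $m_2-m_2'=-h$. Since $h$ is continuous and vanishes at both endpoints, there are $0<a<b<1$ with $|h|\le H/2$ on $[0,a]\cup[b,1]$.

Fix $g$ and $y$. By Condition N, either $K_g(a,y)<1$ or $K_g(b,y)>0$. In the first case, $c_g(t,y)\le a$ for $t\ge K_g(a,y)$. In the second, $c_g(t,y)\ge b$ for $t<K_g(b,y)$. In both cases (8) gives $|K_gm_g(y)-K_gm_g'(y)|<H$. The left side is continuous on the compact set $[-\infty,\infty]$, so its supremum is also below $H$.

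Lemma 1(b) now gives $\|(Tm)_1-(Tm')_1\|<H$. A self-map of a compact metric space that strictly reduces all positive distances has a unique fixed point, which attracts every orbit (Edelstein (1962)).

(ii) If $m_1\le m_1'$, then $m_2\ge m_2'$, and Lemma 1 gives $(Tm)_1\le(Tm')_1$. Let $T'$ be the map for the new kernels. By (3), $(T'm)_1\le(Tm)_1$ for every $m$. Induction gives $(T'^tm)_1\le(T^tm)_1$. Let $t\to\infty$.

(iii) Put $N=\pi_1\bar K_1+\pi_2\bar K_2$. By (2),

$$(Tm^e)_1(N(y))-\pi_1N(y)=\pi_1\pi_2\{\bar K_1(y)-\bar K_2(y)\}.$$

Thus $Tm^e=m^e$ exactly when $\bar K_1=\bar K_2$. If $\bar K_1\ge\bar K_2$, then $(Tm^e)_1\ge m_1^e$. The order preservation in (ii) then makes $(T^tm^e)_1$ increase to $m_1^*$.

(iv) Let $\varepsilon$ be the numerator of the bound, and let $E=\max_g\|\tilde m_g-m_g^*\|$. Put $m_g=R(\tilde m_g,\tilde m_{3-g})$. This function is 1-Lipschitz and satisfies $m_g(\tilde m_1(u)+\tilde m_2(u))=\tilde m_g(u)$. Hence $\|m_g-\tilde m_g\|\le\varepsilon$. Since $\tilde m_k=K_k\tilde m_k$, Lemma 1 also gives $\|m_g-m_g^*\|\le\bar\delta E$. Therefore $E\le\varepsilon+\bar\delta E$. ∎

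### Proof of Proposition 4

Define $d(m,m')^2$ as the minimum of $E(U-U')^2$ over triples $(D,U,U')$ in which $(D,U)$ has law $m$ and $(D,U')$ has law $m'$. This is a share-weighted sum of squared Wasserstein distances. The set of states is compact under $d$.

Take an optimal triple and an independent uniform variable $\xi$. Set $Y=Q_D(U,\xi)$ and $Y'=Q_D(U',\xi)$. Then $E(Y-Y')^2\le\beta^2d(m,m')^2$. Let $V$ and $V'$ be the pooled ranks of $Y$ and $Y'$, so that $(D,V,V')$ couples $Tm$ and $Tm'$.

The pooled density of $Y$ is at most $\Lambda$. Hence $Y-V/\Lambda$ is almost surely a nondecreasing function of $V$. Since $V$ and $V'$ are both uniform, the rearrangement inequality gives

$$E[(Y-V/\Lambda)(V-V')]\ge0 .$$

Adding the same inequality with the roles exchanged yields

$$E(V-V')^2\le\Lambda\,E[(Y-Y')(V-V')].$$

By the Cauchy–Schwarz inequality, $d(Tm,Tm')\le\beta\Lambda\,d(m,m')$. ∎

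## APPENDIX B

Both constructions use classes, as defined in Section 5, and the following identity. If $u$ lies in the rank interval of a class that contains only group $g$, then

$$m_g(u)=u-(\text{mass of other groups in lower classes}). \tag{10}$$

Let $M$ be the matrix defined by $(Mv)_g=\delta_g\sum_{k\ne g}v_k$.

### Proof of Proposition 1(ii)

Scale $\delta$ down so that $S=1$, and label the groups so that $\delta_1\ge\dots\ge\delta_G$. Use classes $L<C_G<\dots<C_1<H$. For small $c>0$, let $b_g=(G-g+1)c$.

In the reference state, group $g$ has mass

$$A_g=\pi_g\,\frac{b_g+\delta_gc/2}{1-\delta_g}$$

in $L$, mass $\pi_gc$ in $C_g$, and its remaining mass in $H$. Let $u_g$ be the midpoint of the rank interval of $C_g$ in this state.

A group $g$ child enters $L$ with probability $b_g+\delta_g1\{u\le u_g\}$, enters $C_g$ with probability $c$, and enters $H$ otherwise. For small $c$, all these masses and probabilities are positive, and the kernels form a $\delta$-system.

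The likelihood ratio of a high-ranked to a low-ranked parent is below one on $L$, one on $C_g$, and above one on $H$. For $g<k$, we have $b_g\ge b_k+c$, $\delta_g\ge\delta_k$, and $u_g>u_k$. Thus $K_g\ge K_k$ everywhere.

Move a small signed mass $\Delta_g$ of each group from $H$ to $L$. By (10),

$$m_g(u_g)=A_g+\pi_gc/2-\sum_{k\ne g}\Delta_k .$$

The next generation's mass in $L$ is $\pi_gb_g+\delta_gm_g(u_g)=A_g-(M\Delta)_g$. Take $\Delta_g=\varepsilon\delta_g/(1+\delta_g)$ with $\varepsilon>0$ small. Since $S=1$, we have $M\Delta=\Delta$. The states with displacements $\Delta$ and $-\Delta$ therefore alternate. They are distinct because their values of $m_g(u_g)$ differ. ∎

### Proof of Proposition 2

The construction passes a displacement up the distribution, amplifying it in each generation. A weak dependence on parental rank then returns it to the bottom in the form prescribed by $f$.

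*Step 1: Amplification.* Since $S>1$, we have $G\ge3$ and $\lambda>1$. The matrix $M^2$ is strictly positive. The vector with entries $\delta_g/(\lambda+\delta_g)$ is a positive eigenvector of $M$ with eigenvalue $\lambda$.

Let $v_1$ be the second coordinate vector, let $v_{j+1}=Mv_j$, and write $|v_j|$ for the sum of the entries of $v_j$. By the Perron–Frobenius theorem, $|v_j|/\lambda^j$ has a positive limit, and

$$\theta_j:=v_{j,2}/|v_j|\longrightarrow\delta_2/(\lambda+\delta_2)\in(0,1).$$

*Step 2: Representing $f$.* Extend $f$ continuously to $[-2,2]$ by constants. For $\theta\in(0,1)$ and $s\in[-2,2]$, put

$$\phi_s^+(x)=\theta x+(s-x)_+,\qquad\phi_s^-(x)=\theta x-(x-s)_+ .$$

Match each convex kink of $f$ with a positive multiple of some $\phi_s^+$, and each concave kink with a positive multiple of some $\phi_s^-$. The remainder is affine. Its slope can be matched by a nonnegative multiple of $\phi^+_{-2}(x)=\theta x$ or of $\phi_2^+(x)=2-(1-\theta)x$. Thus, on $[-2,2]$,

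$$f=\text{constant}+\sum_i\kappa_i\phi_i,\qquad\kappa_i\ge0, \tag{11}$$

where the sum is finite and each $\phi_i$ is $\phi_{s_i}^+$ or $\phi_{s_i}^-$. The total $\sum_i\kappa_i$ stays bounded as $\theta$ ranges over a compact subset of $(0,1)$.

For an odd integer $q$, use (11) with $\theta=\theta_q$, and set

$$\bar\delta=\max_g\delta_g,\qquad\gamma=\frac1{2q},\qquad c=\frac{(1-\bar\delta)\gamma}4,\qquad\omega=\frac{\sum_i\kappa_i}{|v_q|}.$$

By Step 1, $\omega$ decays exponentially in $q$. Fix $q$ so large that $q\ge1/(1-\bar\delta)$ and $\omega\le\min\{c,\delta_2\}$.

*Step 3: States.* Use the classes

$$B_0<C_{1,1}<\dots<C_{1,G}<B_1<\dots<B_{q-1}<C_{q,1}<\dots<C_{q,G}<B_q .$$

Call $C_{j,1},\dots,C_{j,G}$ *block $j$*. Class $C_{j,g}$ contains only group $g$ and has mass $\pi_gc$. The classes $B_j$ are shared. A state of this form is described by vectors $\Delta_1,\dots,\Delta_q$, where group $g$ has total mass $\pi_gj\gamma+\Delta_{j,g}$ below block $j$.

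In the reference state $\Delta=0$, every group has positive mass in every $B_j$. In that state, let $u_{j,g}$ be the midpoint of the rank interval of $C_{j,g}$, and let $[z^-,z^+]$ be the rank interval of $C_{q,2}$. In a general state, block $j$ is shifted by $\sum_k\Delta_{j,k}$. As long as $u_{j,g}$ remains inside $C_{j,g}$, identity (10) gives

$$m_g(u_{j,g})=\pi_g(j\gamma+c/2)-\sum_{k\ne g}\Delta_{j,k}. \tag{12}$$

For $x\in[-2,2]^q$, let $m[x]$ be the state with

$$\Delta_j=(-1)^{j-1}\varepsilon x_jv_j .$$

Put $\zeta=\varepsilon|v_q|$. Let $z_i=z^-+\zeta s_i$ if $\phi_i=\phi_{s_i}^+$, and $z_i=z^++\zeta s_i$ if $\phi_i=\phi_{s_i}^-$. Choose $\varepsilon\in(0,\pi_2c]$ so small that $4\zeta<c\min_g\pi_g$ and that, for all $x\in[-2,2]^q$, every group has positive mass in every $B_j$ and each $u_{j,g}$ is interior to $C_{j,g}$.

The map $x\mapsto m[x]$ is continuous. Summing (12) over $g$ recovers $x_j$, so the map is one-to-one.

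In $m[x]$, block $q$ is shifted by $\zeta x_q$, and $\Delta_{q,2}=\zeta\theta_qx_q$. The two neighbors of $C_{q,2}$ contain no members of group 2. Therefore

$$m[x]_2(z^-+\zeta s)=\pi_2/2+\zeta\phi_s^+(x_q),\qquad m[x]_2(z^++\zeta s)=\pi_2(1/2+c)+\zeta\phi_s^-(x_q). \tag{13}$$

*Step 4: Kernels.* A group $g$ child enters each $C_{j,g}$ with probability $c$, and falls below block $j$ with total probability $P_{j,g}(u)$. For $j\ge2$, let

$$P_{j,g}(u)=j\gamma+\delta_g\big[1\{u\le u_{j-1,g}\}-(j-1)\gamma-c/2\big].$$

For $j=1$, let $P_{1,g}=\gamma$ when $g\ne2$, and let

$$P_{1,2}(u)=b+\sum_i\frac{\kappa_i}{|v_q|}1\{u\le z_i\}.$$

By (11) and (13), the constant $b$ can be chosen so that

$$\int P_{1,2}\,dm[x]_2=\pi_2\gamma+\varepsilon f(x_q)\qquad\text{for all }x\in[-2,2]^q. \tag{14}$$

We check that the implied probabilities of the $B_j$ are nonnegative. The function $P_{1,2}$ varies by at most $\omega$, so (14) gives $|P_{1,2}-\gamma|\le\omega+\varepsilon/\pi_2\le2c$. It follows that $P_{1,g}\ge\gamma-2c>0$ and

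$$P_{2,g}-P_{1,g}\ge(1-\bar\delta)\gamma-c/2-2c>c .$$

For $j\ge2$, we have $P_{j+1,g}-P_{j,g}\ge(1-\bar\delta)\gamma>c$, because $u_{j,g}>u_{j-1,g}$. Finally,

$$P_{q,g}+c\le(1+\bar\delta)/2+\gamma\le1 .$$

At class boundaries, $K_g(u,\cdot)$ takes the values $0$, $1$, $P_{j,g}(u)$, and $P_{j,g}(u)+c$. It is linear in between. Each of these values is nonincreasing in $u$ and varies by at most $\delta_g$. The kernels thus form a $\delta$-system.

*Step 5: Dynamics.* Integrate $P_{j+1,g}$ against $m_g$ and use (12). The next generation's displacements satisfy

$$\Delta_{j+1}'=-M\Delta_j,\qquad1\le j<q. \tag{15}$$

For $m=m[x]$, this says $x_{j+1}'=x_j$. Equation (14) says $x_1'=f(x_q)$. This proves (4), on the larger cube $[-2,2]^q$.

*Step 6: Attraction.* For any state $m$, the state $Tm$ has the form in Step 3. Its displacements depend continuously on $m$, and its $\Delta_1$ is a multiple of $v_1$.

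The set $\mathcal A$ is compact and $T\mathcal A\subset\mathcal A$. If $m$ is close enough to $\mathcal A$, continuity ensures that (12) holds in each of $Tm,\dots,T^qm$, and that each has $\Delta_1=\varepsilon\xi v_1$ for some $|\xi|\le2$. Repeated use of (15) gives $T^qm=m[x]$ for some $x\in[-2,2]^q$. Since $f$ takes values in $[-1,1]$, we have $T^{2q}m\in\mathcal A$. This proves (i).

*Step 7: Smoothing.* Choose $f$ constant near each of two fixed points. By (i), there are an integer $N$ and two disjoint closed balls of states, each of which $T^N$ maps to its center.

Extend $K_g(\cdot,y)$ beyond $(0,1)$ by its endpoint limits, and set

$$K_g^h(u,y)=E\,K_g(u+h\xi,\ y+h\xi'),$$

where $\xi$ and $\xi'$ are independent standard normal variables. These kernels form a $\delta$-system with smooth, positive densities. Since $K_g$ is monotone in $u$ and uniformly Lipschitz in $y$,

$$\sup_y\int_0^1|K_g^h(u,y)-K_g(u,y)|\,du\longrightarrow0\qquad\text{as }h\to0 .$$

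Because $dm_g\le du$, Lemma 1(b) shows that the corresponding maps $T_h$ converge uniformly to $T$. The map $T$ is Lipschitz by (9), so $T_h^N$ converges uniformly to $T^N$. For small $h$, the map $T_h^N$ therefore sends each ball into itself. A globally attracting steady state would have to lie in both balls. ∎

## APPENDIX C

LEMMA 2. *Assume Condition M, and fix $\mu\in\mathcal M_g$. In the notation of Section 4.1,*

$$\operatorname{Prob}\{\|\hat K_g\mu-K_g\mu\|>e_g(\mu)\}\le a .$$

*If also $\operatorname{Prob}(D=g\mid U)\ge\eta$, then for an absolute constant $C_0$,*

$$E\{\|\hat K_g\mu-K_g\mu\|+e_g(\mu)\}\le C_0\sqrt{\log(3/a)/(\eta k)} .$$

PROOF. Condition on all parental ranks and group labels. Let $U_1<\dots<U_s$ be the true ranks of the group $g$ parents, and let $\nu$ put mass $w_l$ at $U_l$. The conditional mean of $\hat K_g\mu(y)$ is $\int K_g(u,y)\,d\nu(u)$.

*Bias.* Let $d_k$ be the Kolmogorov distance between the uniform law and the empirical law of all $k$ true parental ranks. Take an initial interval $I$ with right endpoint $u$. Suppose it contains $i$ parents, of whom $l$ belong to group $g$. Then $i_l\le i\le i_{l+1}$ and $\nu(I)=\mu(i_l/k)$. Hence

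$$|\nu(I)-\mu(u)|\le w_{l+1}+|i/k-u|\le\sigma+d_k .$$

As in (8), $K_g(\cdot,y)$ is an average of indicators of initial intervals. The conditional bias is therefore at most $\sigma+d_k$, uniformly in $y$.

*Noise.* Let

$$Z=\sup_y\Big|\sum_{l\le s}w_l\big[1\{Y_{1,l}\le y\}-K_g(U_l,y)\big]\Big| .$$

The summands are conditionally independent and centered. By symmetrization, the conditional mean of $Z$ is at most twice that of $\sup_y|\sum_l\epsilon_lw_l1\{Y_{1,l}\le y\}|$, where the $\epsilon_l$ are independent signs. Given the outcomes, this supremum is a maximum of partial sums. Doob's inequality bounds its mean by $2\sigma$. So the conditional mean of $Z$ is at most $4\sigma$.

Changing one outcome changes $Z$ by at most $w_l$. McDiarmid's (1989) inequality and the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) give, for $t>0$,

$$\operatorname{Prob}(Z>4\sigma+t\sigma)\le e^{-2t^2},\qquad\operatorname{Prob}(d_k>tk^{-1/2})\le2e^{-2t^2}.$$

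Since $\|\hat K_g\mu-K_g\mu\|\le Z+\sigma+d_k$, taking $2t^2=\log(3/a)$ proves the first claim.

*Size of the weights.* For $1\le i\le k$, let $\ell_i$ be the length of the interval $(i_{l-1},i_l]$ that contains $i$. Since $w_l\le(i_l-i_{l-1})/k$,

$$\sigma^2\le\frac1k\sum_{i=1}^k\{\mu(i/k)-\mu((i-1)/k)\}\,\ell_i .$$

The length $\ell_i$ is at most one plus the lengths of two runs of positions not held by group $g$: the run ending at $i-1$ and the run starting at $i$. Given the parental ranks, labels are independent and equal $g$ with probability at least $\eta$. Thus

$$E\ell_i\le1+2\sum_{r\ge1}(1-\eta)^r\le2/\eta ,$$

and $E\sigma^2\le2/(\eta k)$. Together with $EZ\le4E\sigma$ and the tail bound for $d_k$, this proves the second claim. ∎

### Proof of Proposition 5

By Lemma 1(b) and the truncation, the band functions remain in $\mathcal M_g$. Those entering stage $j$ are independent of subsample $j$, so Lemma 2 applies conditionally on earlier stages.

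(i) Each stage uses Lemma 2 exactly $2G$ times. All the resulting inequalities hold with probability at least

$$1-\sum_j\frac{\alpha}{j(j+1)}\ge1-\alpha .$$

Work on that event. If a state $m$ lies in the band entering a stage, Lemma 1(a) gives $\underline N_g\le K_gm_g\le\overline N_g$ for every $g$. By (3) and Lemma 1(b), $Tm$ lies between the functions in (7). Truncation preserves this, since $Tm$ satisfies (6).

Every state lies in the initial band, so every state $T^Jm$ lies in the final band. For $t\ge J$, write $T^tm=T^J(T^{t-J}m)$.

(ii) Let $W_j=\|\overline m-\underline m\|_*$ after stage $j$, and let $W_{J+1}\le2$ be its initial value. At stage $j$, Lemma 1(a) gives

$$\|\overline N_g-\underline N_g\|\le\delta_g\|\overline m_g-\underline m_g\|+E_{j,g}.$$

Here the band on the right is the incoming one, and $E_{j,g}$ is the sum of the two estimation errors and the two margins (5). Truncation does not increase distances. The calculation following (9), with $\lambda+\delta_g\le2$, therefore yields

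$$W_j\le\rho W_{j+1}+2\sum_gE_{j,g}.$$

Iterate this inequality, apply Lemma 2, and use $n_j\ge n/\{2j(j+1)\}$. The result is

$$EW_1\le2\rho^J+\frac{4GC_0}{\sqrt{\eta n}}\sum_{j\ge1}\rho^{j-1}\sqrt{2j(j+1)\log\frac{6Gj(j+1)}{\alpha}} .$$

The series converges because $\rho<1$. Also $J\ge\sqrt n-2$, so $\rho^J=O(n^{-1/2})$. Finally, $\max_g\|\overline m_g-\underline m_g\|\le W_1/\lambda$. ∎

### Proof of Proposition 6

Let $Y_0=U$, and let $N$ be even. Divide $[0,1]$ into $N$ consecutive pairs of equal cells. Let $A$ contain one cell from each pair. Define two models, with $A^+=A$ and $A^-=A^c$, as follows.

- With probability $1/2$, the child's outcome is uniform on $A$ in group 1 and on $A^c$ in group 2.
- Otherwise, it is uniform on $[1/2,1]$ if $u\in A^\pm$, and on $[0,1/2]$ if not.

In every state the pooled outcome is uniform, so outcomes equal ranks. After one generation, three quarters of group 1 lies in $A$. After two generations, the state is fixed and does not depend on the start. Group 1's long-run mean rank is $9/16+O(1/N)$ in the plus model and $7/16+O(1/N)$ in the minus model, uniformly in $A$.

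Choose the cells of $A$ by independent fair coins. Relative to uniform $(u,y)$ and a fair group label, the likelihood of one observation is the sum of two indicators. One depends on the coin at $y$, and the other on the coin at $u$. Each has mean $1/2$.

If the $2n$ observed ranks and outcomes lie in distinct pairs, the sample likelihood therefore averages to one under either sign. The set of such samples has reference probability tending to one as $N\to\infty$. So the total variation distance between the two mixtures tends to zero.

For large $N$, an estimate within $0.06$ of the truth identifies the sign. But every test of the sign has average error probability at least $1/2-o(1)$. For some $A$ and some sign, the estimator's error thus exceeds $0.06$ with probability at least $1/3$. ∎
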